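# Optimal Sample Complexity of Nonconvex Minimax Problems with Unknown Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to find an $\epsilon$-stationary point of a stochastic minimax problem with decision-dependent distributions (SMDD) when the distribution map is unknown and nonparametric. Let $\beta\ge2$ be the order of smoothness, let $\kappa$ be the dual condition number, and put $N_\beta=(\sqrt\kappa/\epsilon)^{3\beta/(\beta-1)}$. Up to logarithms and factors polynomial in the dimension, the sample complexity is $\min\{N_\beta,\epsilon^{-6}\}$ for nonconvex-strongly concave problems and $\epsilon^{-6}$ for nonconvex-concave problems. Under a Polyak-Łojasiewicz (PŁ) condition it is $N_\beta$, for $\kappa$ polynomial in $1/\epsilon$. Thus smoothness of the map helps against a strongly concave opponent only while $\kappa<\epsilon^{-2+4/\beta}$, and no finite order of smoothness helps against a merely concave one. The lower bounds hold for all randomized algorithms, in dimension $O(\log^2(1/\epsilon))$, with a known loss and scalar Gaussian data.

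## 1 Introduction

Deploying a decision often changes the data on which that decision is evaluated. With two opposing players this leads to the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{z\sim\mathcal D(x,y)}[l(x,y,z)].\tag{1}$$
Here $\mathcal Y\subset\mathbb R^m$ is closed and convex, $z\in\mathbb R^d$, and the loss $l$ is known. The distribution map $\mathcal D$ is unknown. An algorithm may deploy any $w=(x,y)\in\mathbb R^{n+m}$ and draw an independent sample from $\mathcal D(w)$. Its goal is a stationary point of the primal function $\Phi(x)=\max_{y\in\mathcal Y}\mathcal L(x,y)$, and its cost is the number of samples.

**Example 1 (Robust pricing).** A seller chooses prices $x$ to guard against the worst promotion policy $y$ of a platform. The loss is the negative profit and $z$ is the demand. Demand responds to both $x$ and $y$, usually nonlinearly, and can be measured only by market tests.

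Wood and Dall'Anese [16] introduced SMDD. Narang et al. [12] showed how to learn an affine distribution map while solving a monotone game. Gao and Liu [4] carried this approach to nonconvex SMDD and obtained rates in three settings, listed below. They formulate a general regression model $z=\psi(x,y)+\xi$, but their rates require $\psi$ to be affine. Gao, Liu and Luo [5] treat nonlinear $\psi$ by a trust region method. They prove almost sure convergence in the strongly concave case, and point out that their method does not cover maps that depend on $y$. To our knowledge, neither rates nor lower bounds were known for nonconvex SMDD with a nonparametric map.

We give matching bounds in all three settings. Throughout, $\beta\ge 2$ is a fixed integer and
$$N_\beta:=(\sqrt\kappa/\epsilon)^{3\beta/(\beta-1)}.$$

| Setting | Affine map [4] | This paper: upper and lower bound |
|---|---|---|
| Nonconvex-strongly concave | $O(\epsilon^{-(4+\delta)})$ | $\min\{N_\beta,\epsilon^{-6}\}$ |
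| Nonconvex-concave | $O(\epsilon^{-8})$ | $\epsilon^{-6}$ for every $\beta$ |
| Nonconvex-PŁ | $O(\kappa^4\epsilon^{-4})$ | $N_\beta$ |

The contributions are as follows.

- **Algorithms.** A descent ascent method that rebuilds a local model only after leaving its region of validity uses $\tilde O(N_\beta)$ samples (Theorem 1). A nested cutting-plane method uses $\tilde O(\epsilon^{-6})$ samples under concavity alone (Theorem 2). Affine maps are admissible for every $\beta$, so Theorem 1 gives them the rate $\tilde O((\sqrt\kappa/\epsilon)^{3+\delta})$ for every $\delta>0$.
- **Lower bounds.** These rates cannot be improved (Theorems 3 and 4). The hard instances have polylogarithmic dimension, so the exponents are optimal among all methods whose cost is polynomial in the dimension. The underlying effect is that a weakly curved opponent responds strongly to small changes of $x$. A very smooth function of $y$ then acts as a rough function of $x$.

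We do not determine the dependence on the dimension. The PŁ lower bound assumes that $\kappa$ is at most polynomial in $1/\epsilon$. It holds on a box for every $\beta$, and on $\mathcal Y=\mathbb R^m$ for $\beta=2$.

Section 2 states the algorithms and assumptions, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. The lemmas are proved in the Appendix.

**Notation.** Norms are Euclidean or operator norms, $\mathbb B(w,\rho)$ is a closed ball, and $\mathcal N_{\mathcal Y}(y)$ is the normal cone. The symbol $\tilde O$ hides a polynomial, depending on $\beta$, in $n+m+d$ and in logarithms of the parameters. The symbol $\tilde\Omega$ hides a power of $\log(1/\epsilon)$. Positive constants $c,C$ do not depend on $\epsilon$, $\kappa$ or the dimension.

We close this section with the related work on which we build. For decision-dependent minimization, Hikima and Takeda [7] obtain $O(n^2\epsilon^{-6})$ samples. Liu et al. [10] obtain $O(n^2\epsilon^{-9/2})$ under a Lipschitz Hessian and ask for lower bounds. These are the exponents of $N_2$ and $N_3$ at fixed $\kappa$. Local regression of the map appears in [11, 5].

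For minimax problems with unbiased stochastic gradients, $O(\epsilon^{-6})$ is attainable in the concave case [22], and lower bounds for gradient oracles appear in [15, 17, 21]. An unknown map provides no such oracle. Our number of models at $\beta=3$ is of order $\kappa^{3/4}\epsilon^{-3/2}$, a quantity that also occurs in the exact Hessian oracle complexity of [19].

The proximal center and the potential function of Algorithm 1 adapt smoothed descent ascent [20, 18]. Lemma 2 is a version of the pyramid method of Nemirovski and Yudin [13]; see also [1]. The lower bounds use the hidden chain principle of [3, 2] and a doubling in the spirit of Klee and Minty [8]. Low-dimensional lower bounds for minimization with exact oracles are proved in [23, 14], in [23] by a different recursive construction. Here we must also control the signal carried by each noisy sample and preserve concavity in $y$.

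## 2 Preliminaries and Algorithms

Both algorithms start at the origin, and we assume $0\in\mathcal Y$ and $\epsilon\in(0,1)$. The first uses a model $\widehat G=(\widehat G_x,\widehat G_y)$ of $\nabla\mathcal L$, supplied by Lemma 1 below.

**Algorithm 1 (Lazy-model descent ascent).** Set $\gamma=\epsilon/(120\sqrt\kappa)$ and take $\rho$ from Lemma 1. Set $x=\zeta=0$ and $y=0$, and build a model on $\mathbb B(0,\rho)$. Repeat:

1. If $w=(x,y)$ lies outside the ball of the current model, build a new model on $\mathbb B(w,\rho)$.
2. Compute $a=\widehat G_x(w)+2(x-\zeta)$ and $y^+=\operatorname{proj}_{\mathcal Y}(y+\widehat G_y(w)/12)$.
3. If $\|a\|>2\gamma$, set $x\leftarrow x-a/6$.
4. Otherwise, if $\|y^+-y\|>\gamma$, set $y\leftarrow y^+$.
5. Otherwise, if $\|x-\zeta\|>\epsilon/4$, set $\zeta\leftarrow x$.
6. Otherwise, return $\zeta$.

Samples are drawn only when a model is built. The cost therefore depends on the length of the trajectory rather than on the number of iterations.

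**Algorithm 2 (Nested cutting planes).** Set $\zeta^0=0$. For $t=0,1,\dots$:

1. Use Lemma 2 below to find an $\epsilon^2/128$-minimizer $\zeta^{t+1}$ of $\Phi+\|\cdot-\zeta^t\|^2$ on $\mathbb B(\zeta^t,\epsilon/2)$. Compute each required value $\Phi(x)$ by applying Lemma 2 to $-\mathcal L(x,\cdot)$. Estimate each required value of $\mathcal L$ from fresh samples.
2. If $\|\zeta^{t+1}-\zeta^t\|\le\epsilon/4$, return $\zeta^t$.

Either algorithm is stopped if it exceeds the budget in its theorem. We normalize all regularity constants to one, since other fixed values reduce to this case by rescaling.

**Assumption 1.** The gradient $\nabla\mathcal L$ is 1-Lipschitz, $\Phi$ is finite, and $\operatorname{Var}_{z\sim\mathcal D(w)}l(w,z)\le1$ for all $w$. Each of $\Phi(0)-\inf\Phi$, $\Phi(0)-\mathcal L(0)$ and $\|\nabla\mathcal L(0)\|_\infty$ is at most 1.

**Assumption 2.** At least one of the following holds.

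(a) $\nabla^{\beta-1}\mathcal L$ is 1-Lipschitz.

(b) $\mathcal D(w)$ is the law of $\psi(w)+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le1$. The maps $\psi$, $\nabla^{\beta-1}\psi$ and $\nabla l$ are 1-Lipschitz, and $\mathbb E_{z\sim\mathcal D(w)}\|\nabla_zl(w,z)\|\le1$.

Case (a) imposes no model on $\mathcal D$. Case (b) is the regression model of [4] and needs no higher derivatives of $l$. Our upper bounds hold in either case, and our hard instances satisfy both.

**Assumption 3.** One of the following holds for all $x$, where $\kappa\ge1$.

(a) $\mathcal Y\subset[-1,1]^m$ and $\mathcal L(x,\cdot)$ is concave on $\mathcal Y$.

(b) $\mathcal Y\subset[-1,1]^m$ and $\mathcal L(x,\cdot)$ is $\kappa^{-1}$-strongly concave on $\mathcal Y$.

(c) $\Phi(x)-\mathcal L(x,y)\le\frac\kappa2\operatorname{dist}(\nabla_y\mathcal L(x,y),\mathcal N_{\mathcal Y}(y))^2$ for all $y\in\mathcal Y$.

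Condition (b) implies (a) and (c). For $\mathcal Y=\mathbb R^m$, condition (c) is the usual PŁ inequality.

By Assumption 1, $\Phi+\|\cdot-\zeta\|^2$ is 1-strongly convex. Let $\hat x(\zeta)$ be its minimizer. Its minimum is the Moreau envelope $\Phi_{1/2}(\zeta)$, and $\nabla\Phi_{1/2}(\zeta)=2(\zeta-\hat x(\zeta))$.

**Definition 1.** A point $\zeta$ is $\epsilon$-stationary if $\|\nabla\Phi_{1/2}(\zeta)\|\le\epsilon$.

When $\Phi$ is differentiable, $\|\nabla\Phi_{1/2}\|\le2\|\nabla\Phi\|$. Our lower bounds therefore also apply to the criterion $\|\nabla\Phi\|\le\epsilon$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $\gamma,\delta_0\in(0,1)$. There is a radius $\rho=\gamma^{1/(\beta-1)}/\operatorname{poly}(n+m+d)$ with the following property. For any $w_0$, one can use $\tilde O(\gamma^{-2\beta/(\beta-1)})$ samples to build $\widehat G$ such that, with probability at least $1-\delta_0$, $\|\widehat G-\nabla\mathcal L\|\le\gamma$ on $\mathbb B(w_0,\rho)$.

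**Lemma 2.** Let $f$ be continuous and convex on a known compact convex set in $\mathbb R^k$, with $\max f-\min f\le\Delta$, and let $0<\delta<1\le\Delta$. A $\delta$-minimizer can be found with $\operatorname{poly}(k)\log(2\Delta/\delta)$ evaluations of $f$, each with arbitrary error at most $\delta/(1024(k+1)^5)$.

The proofs are in Appendix A.

## 3 Convergence analysis of the algorithms

### 3.1 Nonconvex-strongly concave and nonconvex-PŁ SMDD

Define
$$F(x,y,\zeta)=\mathcal L(x,y)+\|x-\zeta\|^2,\qquad F_*(y,\zeta)=\min_xF(x,y,\zeta),\qquad V=F-2F_*+7\Phi_{1/2}(\zeta).$$

**Lemma 3.** Suppose Assumptions 1 and 3(c) hold and $\|\widehat G(w)-\nabla\mathcal L(w)\|\le\gamma$ at the current iterate.

(a) If the tests in Steps 3 and 4 fail, then $\Phi(x)+\|x-\zeta\|^2-F_*(y^+,\zeta)\le106\kappa\gamma^2$.

(b) Each update in Steps 3–5 has length $\lambda\ge\gamma/3$ and decreases $V$ by at least $\gamma\lambda/2$.

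The proof is in Appendix B.

**Theorem 1.** Under Assumptions 1, 2 and 3(c), Algorithm 1 returns an $\epsilon$-stationary point with probability at least $2/3$, using $\tilde O(N_\beta)$ samples.

*Proof.* Suppose first that all models are accurate. Write
$$V=(F-F_*)+(\Phi_{1/2}-F_*)+6\Phi_{1/2}.$$
The first two terms are nonnegative, so $V\ge6\inf\Phi$. At the origin, $F-F_*\le\frac12\|\nabla_x\mathcal L(0)\|^2\le n/2$ and $\Phi_{1/2}-F_*\le1+n/2$. Hence $V$ can decrease by at most $n+7$.

By Lemma 3(b), the algorithm stops after $O(n\gamma^{-2})$ iterations, and its trajectory has length at most $2(n+7)/\gamma$. It therefore builds at most $M=1+2(n+7)/(\gamma\rho)$ models. With $\delta_0=1/(3M)$, all of them are accurate with probability at least $2/3$. The number of samples is $M\cdot\tilde O(\gamma^{-2\beta/(\beta-1)})=\tilde O(N_\beta)$.

At termination, Lemma 3(a) and $F_*\le\Phi_{1/2}$ give
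$$\tfrac12\|x-\hat x(\zeta)\|^2\le106\kappa\gamma^2\le\epsilon^2/128.$$
Thus $\|\nabla\Phi_{1/2}(\zeta)\|\le2(\epsilon/4+\epsilon/8)<\epsilon$. ∎

**Remark 1.** Under Assumption 3(b), $\nabla\Phi$ is $2\kappa$-Lipschitz [9, Lemma 4.3], and one can also make $\|\nabla\Phi\|$ small. Continue Steps 1–4 from $(x,y^+)$ with $\zeta$ frozen and accuracy $\gamma'=\epsilon/(30\kappa^{3/2})$, until both tests fail. Lemma 3(a) then gives $\|x-\hat x(\zeta)\|\le\epsilon/(2\kappa)$, so $\|\nabla\Phi(x)\|\le2\epsilon$. It also shows that $V$ drops by at most $\epsilon^2$ in this phase. For fixed $\kappa$ the extra cost is $\tilde O(\epsilon^{-2\beta/(\beta-1)})$, which is of lower order.

### 3.2 Nonconvex-concave SMDD

**Theorem 2.** Under Assumptions 1 and 3(a), Algorithm 2 returns an $\epsilon$-stationary point with probability at least $2/3$, using $\tilde O(\epsilon^{-6})$ samples.

*Proof.* Suppose all estimates are accurate. An iteration that does not stop decreases $\Phi$ by at least $\epsilon^2/16-\epsilon^2/128$, so there are $O(\epsilon^{-2})$ iterations.

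By strong convexity, $\zeta^{t+1}$ is within $\epsilon/8$ of the exact minimizer on the ball. At termination that minimizer is within $3\epsilon/8$ of $\zeta^t$. It is therefore interior and equals $\hat x(\zeta^t)$, so $\zeta^t$ is $\epsilon$-stationary.

All balls lie within $O(1/\epsilon)$ of the origin. By Assumption 1, every range $\Delta$ in Lemma 2 is thus polynomial in $n+m$ and $1/\epsilon$. Applying that lemma at both levels, one iteration needs $\tilde O(1)$ values of $\mathcal L$, each to accuracy $\epsilon^2/\operatorname{poly}(n+m)$. A median of means provides each value from $\tilde O(\epsilon^{-4})$ samples, with failure probability small enough for a union bound. ∎

Under strong concavity both theorems apply, and the cheaper algorithm uses $\tilde O(\min\{N_\beta,\epsilon^{-6}\})$ samples.

## 4 Lower bounds

In this section $\epsilon$ is sufficiently small, $q=\lceil C\log(1/\epsilon)\rceil$ with $C$ large, and all trees have height $O(\log(1/\epsilon))$.

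Each variable will have an integer *level*. We call a function *graded* if every partial derivative of order $1,\dots,\beta$ is at most $A_02^k$ in absolute value, where $k$ is the lowest level among the variables differentiated. Here $A_0$ is a fixed power of $\log(1/\epsilon)$. We let $A$ be a larger power, chosen to dominate the fixed polynomials in $A_0$, $q$ and the tree heights that occur below.

### 4.1 A smooth binary counter

Take a complete binary tree of height $K$ with root $\varnothing$. Leaves have level 0, and the children of $\nu$ are $\nu0$ and $\nu1$. Order the nodes by post-order: left subtree, right subtree, parent. Each node has an independent uniform *key* $u_\nu\in\{\pm1\}^q$.

A point $v\in\mathbb R^{(2K+1)q}$ consists of *registers* of $q$ coordinates. The root has its own register. On each lower level, all left children share one register and all right children share another. A coordinate has the level of its register.

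Fix a smooth odd function $\tau$ with $\tau(t)=t$ on $[-2,2]$, $0\le\tau'\le1$, $|\tau|\le3$ and $\tau'$ compactly supported. The *overlap* of $v$ with the key of $\nu$ is
$$s_\nu(v)=\frac8q\sum_{i\in\text{register of }\nu}u_{\nu,i}\,\tau(v_i)\in[-24,24].$$
Fix a smooth $\chi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Put
$$\chi_j(s)=\chi(s-j),\quad\varphi(s)=\frac{s+24}{48},\quad M_k=4(k+1)2^k,\quad\sigma_k(s)=M_k\chi_2(s)+2^k\chi\Big(\frac{s-1}6\Big).$$
For a node $\nu$ of level $k$, define
$$g_\nu=(1-\chi_2(s_\nu))f_\nu+\sigma_k(s_\nu),\qquad
f_\nu=\begin{cases}\varphi(s_\nu),&k=0,\\ g_{\nu0}+\chi_5(s_{\nu0})\big[g_{\nu1}+2^k\chi_5(s_{\nu1})\varphi(s_\nu)\big],&k\ge1.\end{cases}\tag{2}$$
The *counter* is $g=g_\varnothing$. Informally, the key of $\nu$ becomes visible once the keys of both children have been entered. Entering it frees the lower registers for reuse.

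The coefficient of $f_\nu$ in $g$ is
$$\alpha_\nu=\prod_\mu(1-\chi_2(s_\mu))\prod_{\mu\text{ a right child}}\chi_5(s_{\mu^-}),$$
where $\mu$ runs over $\nu$ and its ancestors, and $\mu^-$ is the left sibling of $\mu$. Define $t_\nu$ by the same formula with $\chi_3,\chi_4$ in place of $\chi_2,\chi_5$. Then
$$\alpha_\nu>0\ \Rightarrow\ t_\nu=1,\qquad t_\nu t_{\nu'}=0\ \text{ for distinct nodes of the same level}.\tag{3}$$
For the second claim, let $\mu$ be the lowest common ancestor. One of the two products needs $s_{\mu0}<4$, and the other needs $s_{\mu0}>4$.

**Lemma 4.** For all keys, the following hold.

(a) $0\le g\le2M_K$. If $s_\varnothing\ge6$ then $g\ge M_K$. If $s_\varnothing\le2$ then $g\le M_K-2^K$.

(b) The function $g$ is graded.

(c) If $s_\varnothing(v)<6$, there are a coordinate $i$, of some level $k$, and a sign $\varsigma$ such that
$$\varsigma v_i<3/4,\qquad\varsigma\,\partial_ig(v)\ge c\,2^k\tau'(v_i)/q,\qquad\varsigma\,\partial_is_\varnothing(v)\ge0.$$

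(d) Regard the overlaps as independent variables. Fix a leaf $\iota$ and restrict to $s_\nu\le1$ for all $\nu\ge\iota$. Then $g-\alpha_\iota\varphi(s_\iota)$ and all $\alpha_\mu,t_\mu$ are independent of $(s_\nu)_{\nu\ge\iota}$. Moreover, $\alpha_{\iota'}=t_{\iota'}=0$ for all leaves $\iota'>\iota$.

The next lemma turns property (d) into a sample bound.

**Lemma 5.** Let $u_1,\dots,u_J$ be independent uniform keys. Suppose a query $w$ has overlaps $s_j=\frac8q\langle u_j,a_j(w)\rangle$, with known $a_j(w)\in[-3,3]^q$. Suppose it returns $\Psi(w;s_1,\dots,s_J)$ plus independent standard Gaussian noise, where $\Psi$ is known. Let $T$ of the indices, including 1, be called *locks*. Assume that whenever $j$ is a lock and $s_i\le1$ for all $i\ge j$,
$$\Psi(w;s)=\Psi(w;s_1,\dots,s_j,0,\dots,0),\qquad|\Psi(w;s)-\Psi(w;s_1,\dots,s_{j-1},0,\dots,0)|\le\eta.$$
If $\eta\le1/10$ and $q\ge2304\ln(J/\eta)$, then any randomized algorithm with at most $T/(400\eta^2)$ queries makes a query with $s_J>1$ with probability at most $1/5$.

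Both lemmas are proved in Appendix C.

### 4.2 Nonconvex-(strongly) concave SMDD

Choose $S\ge2$, put $h_*=A^3(\epsilon/S)^{\beta/(\beta-1)}$, and let
$$h=\max\{A^3\epsilon^2,h_*\},\qquad r=\frac h{A\epsilon},\qquad R_k=\min\{2^kr,\tfrac16\},\qquad\rho_k=\min\{2^kSr,\tfrac16\}.$$
Let $K$ be the largest integer with $2^Kh\le1/A$. Substitution gives $1\le\rho_k/R_k\le S$ and
$$\frac{2^kh}{R_k}\ge A\epsilon,\qquad\frac{2^kh}{R_k^2}\le\frac{36}A\qquad(0\le k\le K),\tag{4}$$
$$\frac{2^kh}{\rho_k^{\,j}}\le\frac{6^\beta}A\qquad(1\le j\le\beta,\ \ k\le K,\ \ 2^kh\ge h_*).\tag{5}$$
For (5), note that if $\rho_k<1/6$, the left side is at most $(A\epsilon/S)^\beta(2^kh)^{1-\beta}\le A^{3-2\beta}$. Negative $k$ are allowed in (5).

Let $n=(2K+1)q$, and write $R_i,\rho_i$ for the scales at the level of coordinate $i$. The dual variable is $(y,b)$, where $b=(b^+,b^-)$, and
$$\mathcal Y=\{|y_i|\le2\rho_i,\ 0\le b_i^\pm\le1\}\subset\mathbb R^{3n}.$$
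We use the rescaled coordinates $v_i=y_i/\rho_i$ and $p_i=R_iv_i$. Let $Q(0)=0$ and $Q'(t)=\tau(8t)/8$, and define
$$U=\sum_{i=1}^n\Big[p_ix_i-\frac{p_i^2}2-Q(x_i)+b_i^+(x_i-R_i)-b_i^-(x_i+R_i)-\frac{(b_i^+)^2+(b_i^-)^2}{12}\Big].$$
The first terms make the best response $p$ follow $x$. The terms in $b$ keep $x_i$ near $[-R_i,R_i]$. For a small constant $c_0=c_0(\beta)$, the instance is
$$l=z+c_0U,\qquad z=-c_0h\,g(v)+\xi,\quad\xi\sim N(0,1).\tag{6}$$
Thus $\mathcal L=c_0H$ with $H=U-hg$. Only the distribution map depends on the keys.

**Lemma 6.** For all keys, the following hold.

(a) Instance (6) satisfies Assumptions 1, 2(a) and 2(b). The function $H$ is $\frac16$-strongly concave in $(p,b)$ and $\frac1{2S^2}$-strongly concave in $(y,b)$.

(b) Every $\epsilon$-stationary point $\bar x$ satisfies $s_\varnothing\big((\bar x_i/R_i)_i\big)\ge4$.

The proof is in Appendix C.

**Theorem 3.** There are $\kappa_0,\epsilon_0>0$, depending only on $\beta$, such that the following holds for $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$. There is a family of instances with common $l$ and $\mathcal Y$, with $d=1$ and $n+m=O(\log^2(1/\epsilon))$, satisfying Assumptions 1, 2(a), 2(b) and 3(b). Any randomized algorithm that finds an $\epsilon$-stationary point of each instance with probability at least $2/3$ needs
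$$\tilde\Omega\big(\min\{N_\beta,\epsilon^{-6}\}\big)$$
samples. In particular, nonconvex-concave SMDD needs $\tilde\Omega(\epsilon^{-6})$ samples for every $\beta$.

*Proof.* We may assume $\kappa\le\epsilon^{-2}$, since the class grows with $\kappa$ and the minimum already equals $\epsilon^{-6}$ at $\kappa=\epsilon^{-2}$. Take $S=\sqrt{c_0\kappa/2}$. Lemma 6(a) gives the assumptions.

By Lemma 4(d), Lemma 5 applies with the keys in post-order, the leaves as locks, and $\eta=h$. The number of locks is $T=2^K\ge1/(2Ah)$.

After the algorithm returns $\bar x$, make one more query, at $v_i=\bar x_i/R_i$. By Lemma 6(b), this query has $s_\varnothing>1$ with probability at least $2/3$. The root is the last key, so the total number of queries exceeds $T/(400h^2)\ge1/(800Ah^3)$. The definition of $h$ gives the bound. ∎

### 4.3 Nonconvex-PŁ SMDD

Without concavity the cost does not stop growing at $\epsilon^{-6}$. To show this, we hide each leaf key behind a second counter that the maximizer must solve.

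**Theorem 4.** Fix $C_0>0$, let $\epsilon$ be sufficiently small, and let $\kappa_0\le\kappa\le\epsilon^{-C_0}$. With Assumption 3(c) in place of 3(b), the lower bound of Theorem 3 becomes $\tilde\Omega(N_\beta)$, with $\mathcal Y$ a box. For $\beta=2$, the bound $\tilde\Omega(\kappa^3\epsilon^{-6})$ also holds with $\mathcal Y=\mathbb R^m$.

*Proof.* Take $S=\max\{2,\sqrt\kappa/A^2\}$. If $\kappa<4A^4$ or $h_*>A^3\epsilon^2$, then $N_\beta\le CA^{12}\epsilon^{-6}$, and Theorem 3 gives the claim for a box. Assume otherwise, so that $\kappa=A^4S^2$, $h=A^3\epsilon^2$ and $r^2/h=A$.

**Construction.** Let $K'\ge0$ be the largest integer with $2^{-K'}h\ge h_*$. To each leaf $\iota$ attach an independent counter $g^\iota$ of height $K'$, with root overlap $s^\iota$. All these inner counters use the same variable $v'$. Put $\Gamma_\iota=g^\iota/M_{K'}\in[0,2]$, and lower the levels of all inner coordinates by $K'$.

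Add the dual coordinates $y_i'=\rho_iv_i'$ with $|v_i'|\le2$. Add one more, $\rho_0a$, where $a\in[0,2]$ has level 0. Define
$$e=\tau(a)+\sum_\iota t_\iota(2t_\iota-1-\Gamma_\iota),\qquad E=e^2+\sum_\iota\alpha_\iota(1-\varphi(s_\iota))(1-\chi_1(s^\iota)).$$
Replace $g$ by $g+E$ in (6), so that $\mathcal L=c_0H'$ with $H'=H-hE$.

By (3), at most one leaf contributes at any point. Hence $|e|\le6$ and $0\le E\le37$. Each factor in $E$ is bounded, and its derivatives are at most $A_0\min\{1,2^k\}$, with $k$ the lowest level differentiated. So $E$ is graded, after enlarging $A_0$.

For any $v$, enter the root key of the contributing inner counter, if there is one. Then $\Gamma_\iota\ge1$ and $\chi_1(s^\iota)=1$. The sum in $e$ lies in $[-9/8,0]$, so a feasible $a$ makes $E=0$. Thus $\Phi$ is unchanged and Lemma 6(b) still holds. Assumptions 1 and 2 follow from (5), exactly as in Lemma 6(a).

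**The PŁ inequality.** At a feasible point, let $\mathcal R$ be the distance from the dual gradient of $H'$ to the normal cone. It bounds the rate of increase of $H'$ along every feasible coordinate direction.

If the second term of $E$ is nonzero, then $t_\iota=1$ and $s^\iota<2$. Lemma 4(a) then gives $e\ge1/(4(K'+1))$. So in all cases $E\le17(K'+1)^2e^2$. We bound $|e|$ in three cases.

- If $e<0$, then $a<9/8$. Increasing $a$ raises $H'$ at rate $2h|e|/\rho_0$.
- If $e>0$ and $a>0$, decreasing $a$ raises $H'$ at the same rate.
- If $e>0$ and $a=0$, the contributing leaf has $t_\iota>1/2$ and $\Gamma_\iota<1$. Hence $s^\iota<6$, and Lemma 4(c) gives a feasible inner direction. Along it the second term of $E$ does not increase, so $H'$ rises at rate at least $che/(q(K'+1)Sr)$.

In each case $|e|\le Cq(K'+1)Sr\mathcal R/h$. Therefore
$$hE\le A^2S^2\mathcal R^2.\tag{7}$$
As a function of $p\in\mathbb R^n$, $hE$ is nonnegative, and its Hessian has norm at most $1/2$ by (4). Hence $\|\nabla_p(hE)\|^2\le hE$. Strong concavity of $H$ in $(p,b)$ now gives
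$$\max H'-H'=(\max H-H)+hE\le3\big(S\mathcal R+\sqrt{hE}\big)^2+hE\le6S^2\mathcal R^2+7hE,\tag{8}$$
where the maxima are over the dual variables. By (7) this is at most $13A^2S^2\mathcal R^2$. Since $\kappa=A^4S^2$, Assumption 3(c) holds.

**Counting samples.** Insert the keys of $g^\iota$, in post-order, just before the outer leaf $\iota$. Let the inner leaves be the locks. Fix a lock of $g^\iota$, and suppose that its overlap and all later overlaps are at most 1.

Then $\chi_1(s^\iota)=0$. The two occurrences of $\varphi(s_\iota)$ in $g+E$ cancel, since
$$\alpha_\iota\varphi(s_\iota)+\alpha_\iota(1-\varphi(s_\iota))=\alpha_\iota.$$
By Lemma 4(d), applied to $g$ and $g^\iota$, these overlaps affect $g+E$ only through the current leaf term of $\Gamma_\iota$. That term is at most $2^{-K'}/4$. Since $|e|\le6$, Lemma 5 applies with
$$\eta=3\cdot2^{-K'}h\le6h_*,\qquad T=2^{K+K'}\ge1/(4Ah_*).$$
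As in Theorem 3, the algorithm needs $\Omega(1/(Ah_*^3))=\tilde\Omega(N_\beta)$ samples.

**The unconstrained case with $\beta=2$.** Maximize $U$ over $b$ and use the result in the loss; its gradient is still $O(1)$-Lipschitz. Drop the bounds on $y$. The proof of Lemma 6 holds as before, with no clipping of $p$. Hence so does Theorem 3, which covers the cases set aside at the start.

In the remaining case, also drop the bounds on $y'$, remove $a$, and take $e=\big(\sum_\iota t_\iota(2t_\iota-1-\Gamma_\iota)\big)_+\le1$. Then $\nabla E$ is Lipschitz, and the graded bounds hold almost everywhere. Subtract from $H'$ the known penalty
$$W=\sum_ic_i(|y_i'|-\rho_i)_+^2,\qquad c_i=2^kh/\rho_k^2\in\big[1/(AS^2),\,36/A\big],$$
where $k$ is the level of $i$. The minimum of $E$ is still attained with $E=W=0$, and the sample count is unchanged.

If $e>0$, the direction from Lemma 4(c) increases neither $E$ nor $W$. When $|v_i'|\le2$, the earlier rate applies. Otherwise $\varsigma v_i'<-2$, and $W$ falls at rate at least $2h/(Sr)$. So (7) holds. Finally, $E\ge0$ implies $(\partial_{y_i'}hE)^2\le2A_0c_i\,hE$. Hence
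$$W=\sum_i\frac{(\partial_{y_i'}W)^2}{4c_i}\le AS^2\mathcal R^2+mA_0\,hE.$$
Adding this to (8) bounds the dual gap by $A^3S^2\mathcal R^2$, which gives Assumption 3(c). ∎

## Appendix

## A Proofs of the lemmas in Section 2

### A.1 Proof of Lemma 1

Put $k=n+m$ and $p=\beta-1$. The nodes $\alpha/p$, with $\alpha\in\mathbb Z_{\ge0}^k$ and $|\alpha|\le p$, lie in the unit ball. Their Lagrange basis for polynomials of degree at most $p$ is
$$\phi_\alpha(v)=\prod_{i=0}^k\prod_{j=0}^{\alpha_i-1}\frac{pv_i-j}{\alpha_i-j},\qquad v_0=1-\sum_{i\ge1}v_i,\quad\alpha_0=p-|\alpha|.$$
There are $\binom{k+p}p$ basis functions, each a product of $p$ affine factors. Hence $\Lambda:=\sum_\alpha\sup_{\|v\|\le1}\|\nabla\phi_\alpha(v)\|\le\operatorname{poly}(k)$.

Suppose $\nabla^pf$ is 1-Lipschitz and $f$ is observed without bias, with variance at most 1. Estimate $f$ to accuracy $\rho^\beta$ at the points $w_0+\rho\alpha/p$ by medians of means, and interpolate to get $\hat f$. This uses $\tilde O(\rho^{-2\beta})$ samples. On $\mathbb B(w_0,\rho)$, the Taylor polynomial of $f$ has error at most $\rho^\beta$ and gradient error at most $\rho^{\beta-1}$. Interpolation reproduces that polynomial, so
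$$\|\nabla\hat f-\nabla f\|\le(2\Lambda+1)\rho^{\beta-1}\quad\text{on }\mathbb B(w_0,\rho).$$
Under Assumption 2(a), take $f=\mathcal L$ and $\widehat G=\nabla\hat f$.

Under Assumption 2(b), apply this to each coordinate of $\psi$. Choose $\rho\le1$ so that $\|\nabla\hat\psi-\nabla\psi\|\le\gamma':=\gamma/13$ on the ball. The map $M(w)=\mathbb E[(\nabla l)(w,\psi(w)+\xi)]$ is 2-Lipschitz. In terms of its two blocks, $\nabla\mathcal L=M_w+\nabla\psi^\top M_z$.

For a fresh $z\sim\mathcal D(w_0)$, the vector $(\nabla l)(w,z+\hat\psi(w)-\hat\psi(w_0))$ has variance at most 1, and its mean is within $\gamma'$ of $M(w)$. Estimate this mean to accuracy $\gamma'$ at all points of a $\gamma'$-net of the ball. The net needs at most $(3/\gamma')^k$ points, so one batch of $\tilde O(\gamma^{-2})$ samples suffices. Using the nearest net point gives $\widehat M$ with $\|\widehat M-M\|\le4\gamma'$. Then $\widehat G=\widehat M_w+\nabla\hat\psi^\top\widehat M_z$ has error at most $4\gamma'+8\gamma'+\gamma'=\gamma$. ∎

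### A.2 Proof of Lemma 2

Let $\mathcal C$ be the domain. Pass to its affine hull and add a dummy coordinate if necessary. We may then assume that $\mathcal C$ has interior, $k\ge2$, and the evaluation errors are at most $\delta'=\delta/(1024k^5)$. The set $\mathcal S=\{f\le\min f+\delta/4\}$ has volume at least $(\delta/(4\Delta))^k\operatorname{vol}\mathcal C$.

Start from an ellipsoid containing $\mathcal C$, of volume at most $k^k\operatorname{vol}\mathcal C$. In each round, change coordinates so that the current ellipsoid is the unit ball. The round produces a cut $\{z:\langle e,z\rangle\le1/(2k)\}$ with $\|e\|=1$. The part of the ball that is kept lies in an ellipsoid whose volume is smaller by a factor $\exp(-c/k)$ [6, Section 3.3].

We show that each cut keeps $\mathcal S$, provided all evaluated points have $f>\min f+\delta/2$. By the volume bounds, this proviso fails within $O(k^2\log(2k\Delta/\delta))$ rounds. The evaluated point with the smallest estimate is then a $\delta$-minimizer.

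Put $r=1/(4k)$ and $\theta=1/(4k^{3/2})$. Evaluate the $2k$ vertices of the cross-polytope $\{\|z\|_1\le r\}$, and let $a$ have the largest estimate. Then evaluate the points
$$(1-\theta^2)a\pm\theta\|a\|v_i,\qquad i=1,\dots,k-1,\tag{9}$$
where $(v_i)$ is an orthonormal basis of $a^\perp$. If one estimate exceeds that of $a$ by more than $2\delta'$, replace $a$ by that point and repeat. All these points have norm at most $r$. If one lies outside $\mathcal C$, a separating hyperplane gives the cut at once.

After a replacement, $f(a)$ exceeds the values at all vertices of the cross-polytope. By convexity $a$ lies outside it, so $\|a\|\ge r/\sqrt k$. Each replacement multiplies $\|a\|^2$ by at most $1-\theta^2/2$. Hence there are $O(k^3\log k)$ replacements. At the end, $f\le f(a)+4\delta'$ on the convex hull of the points (9). Take $e=a/\|a\|$.

Let $z\in\mathcal C$ satisfy $\|z\|\le1$ and $\langle e,z\rangle>1/(2k)$. Let $z^\perp$ be its component orthogonal to $a$, and put
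$$t=\frac{\langle e,z-a\rangle}{\theta^2\|a\|}\le64k^5,\qquad b=(1-\theta^2)a-\frac{z^\perp}t.$$
Then $z=a+t(a-b)$. Since $\langle e,z-a\rangle\ge1/(4k)$, the coordinates of $z^\perp/t$ in the basis $(v_i)$ have $\ell_1$ norm at most $\theta\|a\|$. So $b$ lies in the hull of (9). Convexity gives $f(z)\ge f(a)-4t\delta'>\min f+\delta/4$, and thus $z\notin\mathcal S$. ∎

## B Proof of Lemma 3

The function $F$ is 1-strongly convex and 3-smooth in $x$. Its minimizer $x^\circ(y,\zeta)$ is 1-Lipschitz in $y$. Hence $\nabla_yF_*=\nabla_y\mathcal L(x^\circ,y)$ is 2-Lipschitz in $y$. If the test in Step 3 fails, then
$$\|\nabla_xF\|\le3\gamma,\qquad\|x-x^\circ\|\le3\gamma,\qquad\|\widehat G_y-\nabla_yF_*\|\le4\gamma.\tag{10}$$

(a) Since $\|y^+-y\|\le\gamma$, we have $\|\nabla_xF(x,y^+,\zeta)\|\le4\gamma$. Thus $F(x,y^+,\zeta)-F_*(y^+,\zeta)\le8\gamma^2$. The vector $\widehat G_y-12(y^+-y)$ lies in $\mathcal N_{\mathcal Y}(y^+)$ and is within $14\gamma$ of $\nabla_y\mathcal L(x,y^+)$. Assumption 3(c) gives $\Phi(x)-\mathcal L(x,y^+)\le98\kappa\gamma^2$. Add the two bounds.

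(b) In Step 3, $\lambda=\|a\|/6>\gamma/3$ and $\langle\nabla_xF,a\rangle\ge\|a\|^2/2$. So $F$, and with it $V$, decreases by at least $\|a\|^2/24=\frac32\lambda^2\ge\gamma\lambda/2$.

In Step 4, put $b=y^+-y$, so $\lambda=\|b\|>\gamma$. The projection gives $\langle\widehat G_y,b\rangle\ge12\lambda^2$. The function $F$ increases by at most $\langle\widehat G_y,b\rangle+\gamma\lambda+\lambda^2/2$. By (10), $F_*$ increases by at least $\langle\widehat G_y,b\rangle-4\gamma\lambda-\lambda^2$. The change of $V$ is therefore at most
$$-12\lambda^2+9\gamma\lambda+\tfrac52\lambda^2\le-\lambda^2/2.$$

In Step 5, $\lambda=\|x-\zeta\|>\epsilon/4\ge30\gamma$, and $F$ decreases by $\lambda^2$. By (a),
$$\Phi_{1/2}(x)\le\Phi(x)\le\Phi_{1/2}(\zeta)-\lambda^2+\epsilon^2/128\le\Phi_{1/2}(\zeta)-\tfrac78\lambda^2.$$
By (10), $\|\nabla_x\mathcal L(x,y)\|\le2.1\lambda$. Hence
$$F_*(y,x)\ge\mathcal L(x,y)-\tfrac12(2.1\lambda)^2\ge F_*(y,\zeta)-3.21\lambda^2.$$
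The change of $V$ is at most $(-1+6.42-6.125)\lambda^2\le-\lambda^2/2$. ∎

## C Proofs of the lemmas in Section 4

### C.1 Proof of Lemma 4

(a) Since $2M_{k-1}=M_k-2^{k+2}$, induction on (2) gives $0\le f_\nu\le M_k-2^{k+1}$ and $0\le g_\nu\le M_k+2^k$ at level $k$. The claims follow from (2) at the root.

(b) Write $k$ for the level of $\nu$. Expanding (2) gives
$$g=\sigma_K(s_\varnothing)+\sum_{\iota\text{ leaf}}\alpha_\iota\varphi(s_\iota)+\sum_{\nu\text{ internal}}\alpha_\nu\Big[\sigma_{k-1}(s_{\nu0})+\chi_5(s_{\nu0})\big(\sigma_{k-1}(s_{\nu1})+2^k\chi_5(s_{\nu1})\varphi(s_\nu)\big)\Big].\tag{11}$$
By (3), at most one node on each level has $\alpha_\nu\ne0$. Where $\alpha_\nu=0$, one of its factors vanishes together with all its derivatives.

A term of level $k$ is a sum of $O(1)$ products with coefficients at most $M_k$. Each product has $O(K+1)$ factors, which take values in $[0,1]$ and have bounded derivatives. The derivatives of the term up to order $\beta$ are therefore at most $C(K+1)^\beta M_k$.

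The term involves only registers of level at least $k-1$. So a derivative whose lowest level is $k_0$ involves only terms with $k\le k_0+1$. It is at most $C(K+1)^{\beta+1}2^{k_0}$.

(c) Descend from the root through nodes with $s_\nu<6$. Stop at $\nu$ if $s_\nu\ge2$, if $\nu$ is a leaf, or if both children have overlap at least 6. Otherwise move to the first child whose overlap is below 6.

At the final node $\nu$, all proper ancestors have overlap below 2, and all left siblings along the path have overlap at least 6. So $g_\nu$ has coefficient 1 in $g$. The only other occurrence of $s_\nu$ is in a factor $\chi_5(s_\nu)$ multiplying a nonnegative quantity. Hence, with $k$ the level of $\nu$,
$$\frac{\partial g}{\partial s_\nu}\ge\chi_2'(s_\nu)(M_k-f_\nu)+(1-\chi_2(s_\nu))\frac{\partial f_\nu}{\partial s_\nu}+\frac{2^k}6\chi'\Big(\frac{s_\nu-1}6\Big).$$
All three terms are nonnegative. If $2\le s_\nu<6$, the third is at least $c2^k$. If $s_\nu<2$, the stopping rule makes the second equal to $2^k/48$.

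Any other node $\nu'$ in the same register has a different parent $\mu'$, and $s_{\nu'}$ enters $g$ only through $f_{\mu'}$. The parent of $\nu$ has $\alpha=1$, so $\alpha_{\mu'}=0$ by (3). Thus, for $i$ in this register,
$$\partial_ig=\frac8q\,u_{\nu,i}\,\tau'(v_i)\,\frac{\partial g}{\partial s_\nu}.$$
Since $s_\nu<6$, some such $i$ has $u_{\nu,i}v_i<3/4$. Take $\varsigma=u_{\nu,i}$. The last inequality in (c) is clear if $\nu$ is the root, and $\partial_is_\varnothing=0$ otherwise.

(d) All the step functions are constant on $(-\infty,1]$. So the restricted overlaps enter (11) only through the factors $\varphi(s_\nu)$. If $\nu>\iota$ is internal, its immediate predecessor is $\nu1\ge\iota$, so $\chi_5(s_{\nu1})=0$. If $\iota'>\iota$ is a leaf, let $\mu$ be their lowest common ancestor. Then $\mu0\ge\iota$, so $\chi_4(s_{\mu0})=0$ and $t_{\iota'}=\alpha_{\iota'}=0$. ∎

### C.2 Proof of Lemma 5

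If a query is independent of $u_i$, Hoeffding's inequality gives
$$\mathbb P(s_i>1)\le\theta:=\exp(-q/1152)\le\eta^2/J^2.$$
Let $N\le T/(400\eta^2)$ be the query budget, and put $N_0=\lfloor1/(100\eta^2)\rfloor$. Then $N\le TN_0/2$.

Define a modified oracle with a pointer that starts at the first lock. On receiving a query, it advances the pointer through the locks until it reaches a lock $j$ with $s_j\le1$. It then answers $\Psi(w;s_1,\dots,s_j,0,\dots,0)$ plus noise. The interaction ends if the pointer passes the last lock.

Call an answered query *lucky* if $s_i>1$ for some index $i$ beyond the pointer. While the pointer is below $i$, the interaction is determined by the seed, the noise and $u_1,\dots,u_{i-1}$. A lucky query therefore occurs with probability at most $NJ\theta\le1/400$.

Couple the two oracles by using the same noise. Without a lucky query they agree until the pointer passes the last lock. In that case a query with $s_J>1$ can occur only if the pointer passes every lock.

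Call a lock *short* if the pointer reaches it and leaves it after fewer than $N_0$ answers. Condition on the history and the pending query when the pointer reaches $j$. The key $u_j$ is still uniform. Compare with the process that sets $s_j=0$ in the answers. There the queries are independent of $u_j$, so the lock is short with probability at most $N_0\theta$.

Stop both processes at the first query with $s_j>1$, or after $N_0$ answers. Each answer has its mean shifted by at most $\eta$, so their Kullback–Leibler divergence is at most $N_0\eta^2/2$. By Pinsker's inequality, the lock is short with probability at most $1/20+N_0\theta\le0.06$.

Passing all locks within $N$ queries requires at least $T/2$ short locks. By Markov's inequality this has probability at most $0.12$. Finally, $0.12+1/400<1/5$. ∎

### C.3 Proof of Lemma 6

**Smoothness and concavity.** The scales $\rho_k$ and $R_k$ are nondecreasing in $k$. By Lemma 4(b) and (5), the derivatives of $hg$ in $y$ of orders $1,\dots,\beta$ have norm at most $n^{\beta/2}6^\beta A_0/A\le1$. The summands of $U$ involve disjoint groups of four variables, so the derivatives of $U$ of orders $2,\dots,\beta$ have norm $O(1)$. This gives all the smoothness conditions once $c_0$ is small. The moment conditions are immediate from (6).

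By (4), the Hessian of $hg$ in $p$ has norm at most $36nA_0/A\le1/2$. So $H$ is $\frac12$-strongly concave in $p$ and $\frac16$-strongly concave in $b$, with no cross terms. Since $\rho_i/R_i\le S$ and $S\ge2$, both concavity claims follow. Also by (4), the quantity $\delta_i:=\partial_{p_i}(hg)$ satisfies $|\delta_i|\le R_i/8$.

**The primal gradient.** Let $\Phi^H=\Phi/c_0$. The optimality conditions and Danskin's theorem give
$$p_i=\operatorname{proj}_{[-2R_i,2R_i]}(x_i-\delta_i),\qquad b_i^\pm=\operatorname{proj}_{[0,1]}\big(6(\pm x_i-R_i)\big),\qquad\partial_i\Phi^H=p_i-Q'(x_i)+b_i^+-b_i^-.$$
If $x_i\ge3R_i/2$, then $p_i\ge0$, $b_i^-=0$, $b_i^+\ge\min\{2x_i,1\}$ and $Q'(x_i)\le\min\{x_i,3/8\}$. Together with the symmetric case this gives
$$|x_i|\ge3R_i/2\ \Rightarrow\ \operatorname{sign}(x_i)\,\partial_i\Phi^H\ge R_i.\tag{12}$$
Otherwise $|x_i|\le1/4$, so $Q'(x_i)=x_i$, and $p_i$ is not clipped. Thus
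$$|x_i|<3R_i/2\ \Rightarrow\ p_i=x_i-\delta_i,\qquad\partial_i\Phi^H=-\delta_i+b_i^+-b_i^-.\tag{13}$$

**Initial conditions.** Apply (12) and (13) with $g$ replaced by 0. They show that $\max_{\mathcal Y}U$ is nondecreasing in each $|x_i|$. It vanishes at $x=0$, so it is nonnegative. Since $0\le hg\le2hM_K\le1$, we get $\inf\Phi^H\ge-1$, $H(0)\ge-1$ and $\Phi^H(0)\le0$. Also $\|\nabla H(0)\|_\infty\le1$. This proves (a).

**Stationary points.** Let $\bar x$ be $\epsilon$-stationary and put $x=\hat x(\bar x)$. Then $\|x-\bar x\|\le\epsilon/2$ and $\|\nabla\Phi^H(x)\|\le\epsilon/c_0$. We have $R_i\ge\min\{A^2\epsilon,1/6\}\ge4\epsilon/c_0$. So (12) excludes $|x_i|\ge3R_i/2$, and (13) holds for all $i$. In particular the best response $v$ satisfies $|v_i|\le2$.

Suppose $s_\varnothing(v)<6$, and take $i,\varsigma$ from Lemma 4(c). Then $\varsigma x_i<3R_i/4+R_i/8<R_i$, so $\varsigma(b_i^+-b_i^-)\le0$. By (13) and (4),
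$$\varsigma\,\partial_i\Phi^H(x)\le-\varsigma\delta_i\le-cA\epsilon/q<-\epsilon/c_0,$$
which is a contradiction. Hence $s_\varnothing(v)\ge6$. Finally, $|\bar x_i/R_i-v_i|\le1/4$ for all $i$, and $\tau$ is 1-Lipschitz. Therefore $s_\varnothing((\bar x_i/R_i)_i)\ge6-2=4$, which proves (b). ∎
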